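# Base polytopes of compatible supermodular functions beyond series–parallel posets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schrader, Schulz and Wambach described the base polytope $B(P,g)$ by linear inequalities when the poset $P$ is series–parallel and the supermodular function $g$ is compatible with $P$. We remove the assumption on $P$ in the following sense. For every finite poset, any complete linear description of the permutahedron of $P$ becomes one of $B(P,g)$ by an explicit change of the right-hand sides, and this property characterizes the compatible supermodular functions. For these functions and two-dimensional posets we obtain an explicit system with $O(n^2)$ auxiliary variables and a polynomial optimization algorithm. For series–parallel posets we also replace compatibility by a strictly weaker condition. If $g$ is strictly supermodular, this condition is necessary and sufficient for a description by the ideal inequalities and one convex set constraint per pair of sets.

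*Keywords:* Polyhedral combinatorics; Base polytopes; Permutahedron; Two-dimensional posets; Supermodular functions; Scheduling

## 1. Introduction

The work of Sidney [1] and Lawler [2] showed that a greedy rule minimizes the total weighted completion time on one machine under series–parallel precedence constraints. The corresponding polyhedra were determined by von Arnim et al. [3] and by Queyranne and Wang [4]; see also [5]. Schrader, Schulz and Wambach [6] then replaced completion times by the increments of a supermodular function $g$ along a linear extension of a poset $P$. Their main theorem [6, Theorem 8] describes the resulting base polytope $B(P,g)$ under two assumptions: $P$ is series–parallel, and $g$ is compatible with $P$. The system is that of the permutahedron of $P$, with new right-hand sides.

For completion times, larger classes of posets are understood. Von Arnim et al. [7] described the permutahedron of $N$-sparse posets. Correa and Schulz [8] and Ambühl and Mastrolilli [9] together proved that the relaxation of Chudak and Hochbaum [10] solves the scheduling problem for two-dimensional posets. These results concern one quadratic function $g$. We know of no extension of the theorem of [6] for general $g$ beyond series–parallel posets.

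This paper treats both assumptions. Section 2 fixes the notation. In Section 3 we prove, for an arbitrary poset, that every linear description of its permutahedron carries over to all compatible supermodular functions, and that these are the only functions with this property (Theorem 7). Section 4 gives an explicit description, with auxiliary variables, for these functions on two-dimensional posets (Theorem 11). In Section 5 we return to series–parallel posets and to the original variables. We weaken compatibility (Theorem 14) and show that, for strictly supermodular functions, no further weakening allows a system of the same form (Theorem 15). Section 6 deals with optimization, and Section 7 contains an example and open questions.

## 2. Notations and definitions

Let $P$ be a poset on a set $E$ of $n$ elements, with set of ideals $\mathscr I(P)$ and set of linear extensions $\mathscr L(P)$. Subsets carry the induced order. The words *connected* and *component* refer to the comparability graph. A set is *series-prime* if it is not a series composition $A\oplus B$ of nonempty sets. We write $I+e$ for $I\cup\{e\}$, $x(S)$ for $\sum_{e\in S}x_e$, and $\chi_S$ for the characteristic vector of $S$.

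For a convex set $C$, let $D(C)$ consist of the elements outside $C$ that lie below some element of $C$. Let $\operatorname{Inc}(C)$ consist of the elements incomparable with all of $C$. An ideal $I$ is *admissible* for $C$ if $I\cap C=\emptyset$ and $I\cup C$ is an ideal. The admissible ideals are exactly the sets $D(C)\cup J$ with $J$ an ideal of $\operatorname{Inc}(C)$. Hence each is reached from $D(C)$ by adding one element at a time.

For $L\in\mathscr L(P)$, let $L_e$ be the set of elements preceding $e$. Given $g:\mathscr I(P)\to\mathbb R$ with $g(\emptyset)=0$, put
$$x^g(L)_e=g(L_e+e)-g(L_e),\qquad B(P,g)=\operatorname{conv}\{x^g(L):L\in\mathscr L(P)\}.$$
A valid linear system describes $B(P,g)$ as soon as every linear function attains its minimum over the system at some $x^g(L)$.

For $I$ admissible for $\{e\}$, let $\Delta_eg(I)=g(I+e)-g(I)$. We also regard $\Delta_eg$ as a function on the ideals of the convex set $\operatorname{Inc}(e)$. For antichains $\{e,f\}$ and $\{e,f,h\}$, the iterated differences $\Delta_{ef}g$ and $\Delta_{efh}g$ are defined on the admissible ideals and are symmetric in their indices. Recall that $g$ is supermodular if and only if all second differences are nonnegative. They are positive if $g$ is strictly supermodular, and they vanish if and only if $g$ is modular.

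Suppose that $L$ begins with $I,e,f$ and that $L'\in\mathscr L(P)$ arises by transposing $e$ and $f$. Then
$$x^g(L')-x^g(L)=\Delta_{ef}g(I)\,(\chi_e-\chi_f).\tag{1}$$
Any ideal can be moved to the front by such transpositions. So for supermodular $g$, every $x=x^g(L)$ satisfies
$$x(E)=g(E),\qquad x(I)\ge g(I)\quad\text{for all }I\in\mathscr I(P).\tag{2}$$
The inequality for $I$ is tight if $I$ is a prefix of $L$. If $g$ is strictly supermodular, it is tight only then.

Fix a positive vector $w\in\mathbb R^E$. A *series-reducible convex set* is a pair $(A,B)$ of nonempty sets such that $A\cup B$ is convex and all of $A$ lies below all of $B$. For $I$ admissible for $A\cup B$, put
$$\tau_g(A,B;I)=w(A)[g(I\cup A\cup B)-g(I\cup A)]-w(B)[g(I\cup A)-g(I)].$$
We call $g$ *compatible* if these numbers do not depend on $I$. For $w=\mathbf 1$ this is the compatibility of [6], and in general it is the $w$-compatibility of [6, Section 6].

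The function $q(I)=\frac12\big(w(I)^2+\sum_{e\in I}w_e^2\big)$ has $\Delta_{ef}q=w_ew_f$. We write
$$\pi(L)_e=x^q(L)_e=w_e\big(w(L_e)+w_e\big),\qquad \Pi(P)=B(P,q).$$
For $w=\mathbf 1$, $\Pi(P)$ is the permutahedron of $P$. In general it is, up to scaling of the coordinates, the polytope of completion time vectors for processing times $w$. By the equality case of (2), the points $\pi(L)$ are distinct vertices of $\Pi(P)$.

## 3. The base polytope of an arbitrary poset

We first determine what compatibility means for the differences of $g$. Call a function $u$, not necessarily zero at $\emptyset$, *balanced* if all numbers $\tau_u(A,B;I)$ vanish. If $I$ and $I+e$ are both admissible for $A\cup B$, then
$$\tau_g(A,B;I+e)-\tau_g(A,B;I)=\tau_{\Delta_eg}(A,B;I).\tag{3}$$
Thus $g$ is compatible if and only if every $\Delta_eg$ is balanced on $\operatorname{Inc}(e)$. Moreover, if $u$ is balanced and $I$ is admissible for $C$, then the *minor* $J\mapsto u(I\cup J)$ is balanced on $C$.

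**Lemma 1.** *A balanced function $u$ on a connected poset $Q$ has the form $u(J)=\alpha+\beta w(J)$.*

**Proof.** We use induction on $|Q|$, the case $|Q|=1$ being trivial.

(i) Suppose that $Q$ has a greatest element $z$, and let $A=Q\setminus\{z\}$. For an ideal $J\subsetneq A$, the equation $\tau_u(A\setminus J,\{z\};J)=0$ reads
$$u(A)-u(J)=w(A\setminus J)\,\Delta_zu(A)/w_z.$$
This proves the claim. The case of a least element is symmetric.

(ii) For general $Q$, we show that every $\Delta_{ef}u(I)$ vanishes. Let $K$ be the component of $\operatorname{Inc}(e)$ containing $f$. By (3) and induction,
$$\Delta_eu((I\setminus K)\cup J)=\alpha'+\beta'w(J)\quad\text{for all ideals $J$ of $K$.}$$
As $Q$ is connected, some $f'\in K$ is comparable with some $z\notin K$. Then $z\ne e$ and $z\notin\operatorname{Inc}(e)$. Since $e$ and $f'$ are incomparable, $z$ lies above both or below both. Put $I'=(I\setminus K)\cup(D(f')\cap K)$, so that $\Delta_{ef'}u(I')=\beta'w_{f'}$.

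If $z$ lies above both, this number is a second difference of a minor on $\{y:y\le z\}\setminus I'$. Otherwise it is a second difference of a minor on $\{y\in I'+e+f':y\ge z\}$. In either case it vanishes by (i). Hence $\beta'=0$ and $\Delta_{ef}u(I)=0$.

(iii) By (ii), $u(J)=\alpha+m(J)$ for some vector $m$. If $b$ covers $a$, the pair $(\{a\},\{b\})$ gives $m_a/w_a=m_b/w_b$. Since $Q$ is connected, $m$ is a multiple of $w$. □

A polynomial is *multi-affine* if it is affine in each variable.

**Proposition 2.** *A function $g$ is compatible if and only if for every $e\in E$ there is a multi-affine polynomial $\Phi_e$ with*
$$\Delta_eg(I)=\Phi_e\big(w(I\cap K_1),\dots,w(I\cap K_r)\big),$$
*where $K_1,\dots,K_r$ are the components of $\operatorname{Inc}(e)$.*

**Proof.** An ideal of $\operatorname{Inc}(e)$ is an independent choice of one ideal in each $K_i$. If $\Delta_eg$ is balanced, Lemma 1 makes it affine in $w(I\cap K_i)$ when the other choices are fixed. Interpolating between $\emptyset$ and $K_i$, for one $i$ after another, produces $\Phi_e$. Conversely, a series-reducible convex set of $\operatorname{Inc}(e)$ lies in a single $K_i$, so a function of the stated form is balanced. □

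Let $g$ be compatible. For $f\in K_i$ we obtain
$$\Delta_{ef}g(I)=w_f\,\partial_i\Phi_e\big(w(I\cap K_1),\dots,w(I\cap K_r)\big).\tag{4}$$
Call a three-element antichain $\{e,f,h\}$ *active* if $\Delta_{efh}g$ is not identically zero. A multi-affine polynomial is determined by its values at the corners of a box. Hence, for $f\in K_i$ and $h\in K_j$,
$$\{e,f,h\}\text{ is active}\iff i\ne j\text{ and }\partial_i\partial_j\Phi_e\not\equiv0.\tag{5}$$

Two incomparable pairs $\{e,f\}$ and $\{e,f'\}$ are *linked* if $f$ and $f'$ are comparable. The classes of the equivalence relation generated by links are the *colour classes* of the incomparability graph, introduced by Gallai [11].

**Lemma 3.** *Let $g$ be compatible and $\{e,f,h\}$ active. Then $\{e',f',h\}$ is active for every pair $\{e',f'\}$ in the colour class of $\{e,f\}$. In particular, no pair of this class contains $h$.*

**Proof.** If $\{e,f'\}$ is linked to $\{e,f\}$, then $f$ and $f'$ lie in the same component of $\operatorname{Inc}(e)$. So $\{e,f',h\}$ is active by (5). Activity is symmetric in the three elements, so the step can be repeated along any sequence of links. □

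Next we study the edges of $\Pi(P)$. For a tournament $T$ on $E$, let $T_e$ be the set of elements with an arc to $e$, and put $\pi(T)_e=w_e(w(T_e)+w_e)$. Call $T$ *consistent* if $T_e$ and $T_e+e$ are ideals for all $e$. The following lemma is a form of the averaging argument of Ambühl and Mastrolilli [9]. We phrase it through QuickSort, which preserves expected ranks by a result of Ailon and Mohri [12].

**Lemma 4.** *Let $T$ be consistent. Then $\pi(T)$ is a convex combination of points $\pi(L)$, $L\in\mathscr L(P)$, in which for every $k\in E$ some $L$ with $L_k=T_k$ has a positive coefficient.*

**Proof.** Choose a pivot $k$ with probability $w_k/w(E)$. List first $T_k$, then $k$, then the remaining elements, ordering both sets recursively. Consistency passes to subsets, so the outcome $L$ is a linear extension, and $L_k=T_k$.

We show by induction that $w(L_e)$ has expectation $w(T_e)$. Given the pivot $k$, its expectation is $w(T^k_e)$, where $T^k$ arises from $T$ by reversing every arc that forms a directed triangle with $k$. Consider a directed triangle $e\to f\to h\to e$. The pivot $h$ adds $f$ to $T_e$, and the pivot $f$ removes $h$ from $T_e$. The two contributions, $\pm w_fw_h/w(E)$, cancel. □

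**Lemma 5.** *Let $\pi(L)$ and $\pi(L')$ be adjacent vertices of $\Pi(P)$, and let $R$ be the set of pairs ordered differently by $L$ and $L'$. Then any two pairs of $R$ are joined by a sequence of links within $R$.*

**Proof.** Otherwise $R$ splits into nonempty sets $R_1,R_2$ with no link between them. Let $T^i$ be the tournament obtained from $L$ by reversing the pairs of $R_i$.

Let $a<b$ both be incomparable with $e$. If neither $\{e,a\}$ nor $\{e,b\}$ lies in $R_i$, then $T^i$ agrees with $L$ on both pairs. Otherwise neither lies in $R_{3-i}$, and $T^i$ agrees with $L'$ on both. In each case $b\in T^i_e$ implies $a\in T^i_e$. Comparable pairs are not reversed, so $T^i$ is consistent.

By Lemma 4, $\pi(T^1)$ and $\pi(T^2)$ lie in $\Pi(P)$. Their sum is $\pi(L)+\pi(L')$, so both lie on the edge. Therefore only $L$ and $L'$ occur in the combination that Lemma 4 gives for $T^1$, and $T^1_k\in\{L_k,L'_k\}$ for all $k$. This means that no element lies both in a pair of $R_1$ and in a pair of $R_2$.

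Let $k_i$ be the first element of $L$ that lies in a pair of $R_i$. Then $L_{k_i}\subsetneq L'_{k_i}$, while $T^1_{k_1}=L'_{k_1}$ and $T^1_{k_2}=L_{k_2}$. In the equation $\pi(T^1)=(1-\theta)\pi(L)+\theta\pi(L')$, coordinate $k_1$ thus forces $\theta=1$ and coordinate $k_2$ forces $\theta=0$, a contradiction. □

**Proposition 6.** *Let $g$ be supermodular and compatible. If $\pi(L)$ and $\pi(L')$ are adjacent in $\Pi(P)$, then there is a $\kappa\ge0$ with*
$$x^g(L')-x^g(L)=\kappa\,\big(\pi(L')-\pi(L)\big).$$

**Proof.** Transform $L$ into $L'$ by adjacent transpositions, reversing each pair of $R$ once and no other pair. All intermediate orders are linear extensions. If $\{e,f\}$ is transposed behind the prefix $I$, put $\kappa_{ef}=\Delta_{ef}g(I)/(w_ew_f)\ge0$. By (1), applied to $g$ and to $q$, it suffices to show that these numbers are equal. By Lemma 5, we need only compare linked pairs $\{e,f\},\{e,f'\}\in R$.

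Let $I,I'$ be their prefixes, and let $K_i$ be the component of $\operatorname{Inc}(e)$ containing $f$ and $f'$. By (4), $w_e\kappa_{ef}$ and $w_e\kappa_{ef'}$ are the values of $\partial_i\Phi_e$ belonging to $I$ and $I'$.

Suppose that $\partial_i\Phi_e$ involves the $j$th variable. By (5), $\{e,f,h\}$ is active for every $h\in K_j$. By Lemmas 3 and 5, $\{e,h\}\notin R$. So no element of $K_j$ ever changes sides with $e$, and $I\cap K_j=I'\cap K_j$. The two values therefore agree. □

Every complete linear description of $\Pi(P)$ can be written as
$$\Pi(P)=\{x:\ a_ix\ge a_i\pi(L_i)\ \text{ for } i=1,\dots,s\}\tag{6}$$
with $L_i\in\mathscr L(P)$. One only has to split equations into two inequalities and delete inequalities that are nowhere tight.

**Theorem 7.** *For an arbitrary finite poset $P$ and $g:\mathscr I(P)\to\mathbb R$ with $g(\emptyset)=0$, the following are equivalent.*

(a) *$g$ is supermodular and compatible.*

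(b) *For every $c\in\mathbb R^E$, each linear extension minimizing $c\pi(L)$ also minimizes $cx^g(L)$.*

(c) *For every description* (6) *of $\Pi(P)$,*
$$B(P,g)=\{x:\ a_ix\ge a_ix^g(L_i)\ \text{ for } i=1,\dots,s\}.$$

**Proof.** (a)⇒(b). Let $L$ minimize $c\pi$. From any vertex $\pi(L')$ there is an edge path to $\pi(L)$ along which $c$ does not increase. By Proposition 6, $cx^g$ does not increase along this path either.

(b)⇒(c). Since $L_i$ minimizes $a_i\pi$, the new inequalities are valid for $B(P,g)$. Given $c$, let $L$ minimize $c\pi$. By linear programming duality, $c$ is a nonnegative combination of vectors $a_i$ with $a_i\pi(L)=a_i\pi(L_i)$. For these $i$, both $L$ and $L_i$ minimize $a_ix^g$ by (b), so the new inequality is tight at $x^g(L)$. Hence $x^g(L)$ minimizes $c$ over the new system.

(c)⇒(b). If $L$ minimizes $c\pi$, add $cx\ge c\pi(L)$ to any description (6).

(b)⇒(a). Let $I$ be admissible for the antichain $\{e,f\}$, and take $c=\chi_{I+e}$. A linear extension beginning with $I,e,f$ minimizes $c\pi$. Transposing $e$ and $f$ gives $\Delta_{ef}g(I)\ge0$, by (b) and (1).

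For a series-reducible convex set $(A,B)$, take $c=w(A)\chi_B-w(B)\chi_A$. Let $A_f$ and $B_f$ be the parts of $A$ and $B$ that follow $f$ in $L$. Up to a constant,
$$c\pi(L)=\sum_{f\notin A\cup B}w_f\,[\,w(A)w(B_f)-w(B)w(A_f)\,].$$
Each bracket is nonnegative, since $A_f\neq\emptyset$ implies $B_f=B$. All brackets vanish if $L$ begins with $I,A,B$, where $I$ is any admissible ideal. By (b), all these linear extensions have the same value $cx^g(L)=\tau_g(A,B;I)$. □

For $w=\mathbf 1$, part (c) turns the description of the series–parallel permutahedron [3,5] into Theorem 8 of [6]. It turns the description in [7] into one of $B(P,g)$, in the original variables, for all $N$-sparse posets and all compatible supermodular functions.

## 4. Base polytopes of two-dimensional posets

A poset is *two-dimensional* if it is the intersection of two, possibly equal, linear orders. Every series–parallel poset has this property. Throughout this section $g$ is supermodular and compatible. Two-dimensionality is first used in Lemma 10.

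We need the modular decomposition of $P$ (Gallai [11]; see also [13]). A *module* is a nonempty set $M$ such that each outside element lies below all of $M$, above all of $M$, or in $\operatorname{Inc}(M)$. The modules that overlap no other module are the *nodes* of a tree with root $E$ and singleton leaves. The children $M_1,\dots,M_r$ of an inner node $M$ partition $M$, and there are three cases.

- $M$ is *parallel*: it is disconnected, and the children are its components.
- $M$ is *series*: its incomparability graph is disconnected, and the children are the components of that graph.
- $M$ is *prime*: both graphs are connected.

An incomparable pair *belongs to* the smallest node containing it, which is parallel or prime. Linked pairs belong to the same node, by the definition of a module. Gallai's theorem states that the pairs belonging to a prime node $M$ form one colour class and cover $M$.

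For an inner node $M$, let $q_M(I)$ be the sum of $w_ew_f$ over the pairs $\{e,f\}\subseteq I$ belonging to $M$. For a parallel node $M$, let $F_M$ be the multi-affine polynomial with
$$F_M(\chi_S)=g\Big(D(M)\cup\bigcup_{i\in S}M_i\Big)-g(D(M))\quad\text{for }S\subseteq\{1,\dots,r\}.$$
Put $g_M(I)=F_M(s(I))$, where $s(I)_i=w(I\cap M_i)/w(M_i)$.

**Proposition 8.** *For a prime node $M$, the number $\kappa_M=\Delta_{ef}g(I)/(w_ew_f)\ge 0$ is the same for all pairs $\{e,f\}$ belonging to $M$ and all admissible $I$. There is a vector $m$ with*
$$g(I)=m(I)+\sum_{M\text{ parallel}}g_M(I)+\sum_{M\text{ prime}}\kappa_Mq_M(I),\tag{7}$$
*and all summands are supermodular and compatible.*

**Proof.** (i) Let $\{e,f\}$ belong to a prime node $M$, and suppose that $\{e,f,h\}$ is active. Lemma 3 and Gallai's theorem give $M\subseteq\operatorname{Inc}(h)$. Then $e$ and $f$ lie in one component of $\operatorname{Inc}(h)$, contrary to (5). So $\{e,f\}$ lies in no active triple, and the polynomial $\partial_i\Phi_e$ in (4) is constant. The ratio $\kappa_M$ is thus independent of $I$ and unchanged along links.

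(ii) Let $\{e,f\}$ belong to a parallel node $M$, with $e\in M_i$ and $f\in M_j$. Suppose that $\{e,f,h\}$ is active and $h\notin M$. The parent $M'$ of $M$ is connected, because $M$ is not. If $h\notin M'$, then $M'\subseteq\operatorname{Inc}(h)$, contrary to (5). If $h\in M'$, then $\{e,h\}$ belongs to $M'$, so $M'$ is prime, contrary to (i). Hence $\Delta_{ef}g(I)$ depends only on $I\cap M$, and we may assume $I\setminus M=D(M)$.

The children $M_l$ with $l\ne i$ are components of $\operatorname{Inc}(e)$. By (4), the ratio $\psi=\Delta_{ef}g(I)/(w_ew_f)$ is multi-affine in the numbers $s(I)_l$, $l\ne i,j$, and does not depend on the choice of $f\in M_j$ and $I\cap M_j$. By symmetry, it does not depend on the choice of $e\in M_i$ and $I\cap M_i$.

Suppose first that $s(I)_l\in\{0,1\}$ for all $l\neq i,j$. Let $e$ and $f$ run through linear extensions of $M_i$ and $M_j$, with $I\cap M_i$ and $I\cap M_j$ the preceding prefixes. The sum of the second differences telescopes to
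$$\psi\,w(M_i)w(M_j)=\partial_i\partial_jF_M(s(I)).$$
Both sides are multi-affine, so this holds for all $I$. It says that $\Delta_{ef}g=\Delta_{ef}g_M$.

(iii) The second differences of $g_M$ and $q_M$ vanish on pairs not belonging to $M$. By (i) and (ii), all summands are therefore supermodular, and $g$ minus the two sums in (7) is modular. Finally, $\Delta_eg_M$ and $\Delta_eq_M$ have the form required in Proposition 2. For $g_M$ this holds because the children not containing $e\in M$ are components of $\operatorname{Inc}(e)$. For $q_M$ it holds because linked pairs belong to the same node. □

By Theorem 7(b), for each $c$ a single linear extension is optimal for all summands of (7). Comparing minima of linear functions, we obtain the Minkowski decomposition
$$B(P,g)=m+\sum_{M\text{ parallel}}B(P,g_M)+\sum_{M\text{ prime}}\kappa_MB(P,q_M).\tag{8}$$
The parallel summands can be described by an ironing argument (cf. Myerson [14]).

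**Lemma 9.** *For a parallel node $M$, the polytope $B(P,g_M)$ consists of the vectors $z$ that vanish outside $M$ and satisfy*
$$\begin{aligned}
z(M)&=g_M(M),\\
z(J)&\ge g_M(J)&&\text{for all ideals $J$ of $M$},\\
z_a/w_a&\le z_b/w_b&&\text{for all $a<b$ in $M$}.
\end{aligned}\tag{9}$$

**Proof.** Let $z=x^{g_M}(L)$. It vanishes outside $M$, and the first two lines follow from (2). For $e\in M_i$ we have
$$z_e/w_e=\partial_iF_M(s(L_e))/w(M_i).\tag{10}$$
The second derivatives of $F_M$ are nonnegative at the corners of the unit cube, hence on the whole cube. Comparable elements of $M$ lie in the same child, so the third line follows.

Given $c$, let $\bar c$ minimize $\sum_{e\in M}w_e(c_e-\bar c_e)^2$ subject to $\bar c_a\ge\bar c_b$ for $a<b$. The optimality conditions give
$$c|_M=\bar c+\sum_{a<b}y_{ab}\,(\chi_b/w_b-\chi_a/w_a),$$
where $y\ge0$, and $y_{ab}>0$ only if $\bar c_a=\bar c_b$. Choose $L\in\mathscr L(P)$ that lists $M$ by nonincreasing $\bar c$, and each level set child by child. By (10), every inequality with $y_{ab}>0$ is tight at $x^{g_M}(L)$. Moreover, $\bar c$ is a multiple of $\chi_M$ plus a nonnegative combination of vectors $\chi_J$ with $J$ a prefix of this order of $M$. These inequalities are tight as well. So $x^{g_M}(L)$ minimizes $c$ over (9). □

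For the prime summands we use the relaxation of Chudak and Hochbaum [10]. It has a variable $\delta_{fe}$, read as "$f$ precedes $e$", for each ordered incomparable pair:
$$\delta\ge0,\qquad\delta_{ef}+\delta_{fe}=1,\qquad \delta_{be}\le\delta_{ae}\quad\text{for all }a<b\text{ in }\operatorname{Inc}(e).\tag{11}$$
Its integral solutions correspond to the consistent tournaments. Define $\sigma^M(\delta)\in\mathbb R^E$ by $\sigma^M(\delta)_e=w_e\sum_fw_f\delta_{fe}$, where the sum runs over those $f$ for which $\{e,f\}$ belongs to $M$.

**Lemma 10.** *If $P$ is two-dimensional and $M$ is an inner node, then $B(P,q_M)$ equals $S_M=\{\sigma^M(\delta):\delta\text{ satisfies }(11)\}$.*

**Proof.** The polytope (11) is integral, as shown by Correa and Schulz [8]. Indeed, let $P=L^1\cap L^2$. If $a<b$ lie in $\operatorname{Inc}(e)$, then $e$ is not between them in $L^1$, since otherwise $L^2$ would list them as $b,e,a$. Keep only the variables $\delta_{fe}$ with $f$ before $e$ in $L^1$. Apart from the bounds $0$ and $1$, every constraint then compares two variables, so the system is totally unimodular.

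Clearly $B(P,q_M)\subseteq S_M$. Each constraint of (11) involves pairs of one node only, so the polytope is a product over the nodes. Put $m^0_e=w_e(w_e+w(D(e)))$. Then $q=m^0+\sum_Mq_M$, and $m^0+\sum_M\sigma^M(\delta)=\pi(T)$ when $\delta$ corresponds to $T$. Integrality and Lemma 4 give
$$m^0+\sum_MS_M\ \subseteq\ \Pi(P)\ \subseteq\ m^0+\sum_MB(P,q_M).$$
If some inclusion $B(P,q_M)\subseteq S_M$ were strict, a separating linear function would have a smaller minimum on the left-hand side than on the right-hand side. □

**Theorem 11.** *Let $P$ be two-dimensional and $g$ supermodular and compatible. Then $B(P,g)$ is the set of all vectors*
$$x=m+\sum_{M\text{ parallel}}z^M+\sum_{M\text{ prime}}\kappa_M\,\sigma^M(\delta),$$
*where each $z^M$ vanishes outside $M$ and satisfies* (9), *and $\delta$ satisfies* (11). *This system has $O(n^2)$ auxiliary variables.*

**Proof.** Insert Lemmas 9 and 10 into (8), and use again that (11) is a product over the nodes. There are fewer than $n$ inner nodes. □

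## 5. Base polytopes of series–parallel posets

By Theorem 7, compatibility is needed as long as we keep the left-hand sides of all descriptions of $\Pi(P)$. We now let the coefficients depend on $g$.

Call a series-reducible convex set $(A,B)$ an *elementary pair* if $A$ and $B$ are series-prime. For $I$ admissible for $A\cup B$, write
$$\alpha(I)=g(I\cup A)-g(I),\qquad\beta(I)=g(I\cup A\cup B)-g(I\cup A).$$
We call $g$ *weakly compatible* if for every elementary pair there are numbers $\lambda_{A,B}>0$ and $\mu_{A,B}$ with $\beta(I)-\lambda_{A,B}\,\alpha(I)=\mu_{A,B}$ for all admissible $I$. Compatible functions satisfy this with $\lambda_{A,B}=w(B)/w(A)$. The *convex set constraints* now read
$$x(B)-\lambda_{A,B}\,x(A)\ge\mu_{A,B}\quad\text{for all elementary pairs }(A,B).\tag{12}$$
In this section $P$ is series–parallel, and *node* refers to a fixed binary tree of series and parallel compositions that builds $P$. Its nodes are modules.

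**Lemma 12.** *Let $g$ be supermodular, $(A,B)$ an elementary pair and $x=x^g(L)$. There is an ideal $I$, admissible for $A\cup B$, such that $I\cup A$ is a prefix of $L$. It satisfies $x(A)\le\alpha(I)$ and $x(B)\ge\beta(I)$. If $g$ is strictly supermodular and both inequalities are tight, then $A\cup B$ is an interval of $L$.*

**Proof.** The smallest node containing the connected set $A\cup B$ has the form $M=M_1\oplus M_2$. As $A$ and $B$ are series-prime, $A\subseteq M_1$ and $B\subseteq M_2$. By convexity, $A$ is upward closed in $M_1$ and $B$ is an ideal of $M_2$.

Let $K$ be the shortest prefix of $L$ containing $M_1$. It contains $D(M)$, no element of $M_2$, and no element above $M$. Hence $I=K\setminus A$ and $K\cup B$ are ideals. Now use $x(K)=g(K)$, and apply (2) and its equality case to $I$ and $K\cup B$. □

The next construction follows the duality proof that Goemans and Williamson [15] gave for Lawler's algorithm. The point is that it works for arbitrary positive slopes.

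**Proposition 13.** *Let a number $\lambda_{A,B}>0$ be given for each elementary pair. For every $c\in\mathbb R^E$ there is an $L\in\mathscr L(P)$ such that $c$ is a multiple of $\chi_E$ plus a nonnegative combination of*

- *vectors $\chi_I$ with $I$ a prefix of $L$, and*
- *normals $\chi_B-\lambda_{A,B}\chi_A$ of elementary pairs with $A\cup B$ an interval of $L$.*

**Proof.** For each node $M$ we construct an order-reversing vector $c^M\in\mathbb R^M$ and a linear extension of each of its level sets, called a *string*. We maintain that $c|_M-c^M$ is a nonnegative combination of normals of elementary pairs that are intervals of strings. At a leaf, $c^M=c|_M$. At a parallel node we combine the two vectors and concatenate strings of equal level.

Let $M=M_1\oplus M_2$, and start from $c^{M_1}$ and $c^{M_2}$. Let $A$ be the lowest level set in $M_1$ and $B$ the highest in $M_2$. If the level of $A$ exceeds that of $B$, we stop. If the levels are equal, we append the string of $B$ to that of $A$ and stop.

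Otherwise, write $A=C_1\oplus\dots\oplus C_p$ and $B=C_{p+1}\oplus\dots\oplus C_k$ with series-prime sets $C_j$. The set $A\cup B$ is convex, so each $(C_j,C_{j+1})$ is elementary. Put $v_1=1$ and $v_{j+1}=\lambda_{C_j,C_{j+1}}v_j$. Then $\chi_{C_{j+1}}/v_{j+1}-\chi_{C_j}/v_j$ is a positive multiple of the normal of $(C_j,C_{j+1})$. By telescoping,
$$\sum_{i\le p<j}v_iv_j\Big(\frac{\chi_{C_j}}{v_j}-\frac{\chi_{C_i}}{v_i}\Big)=\Big(\sum_{i\le p}v_i\Big)\chi_B-\Big(\sum_{j>p}v_j\Big)\chi_A$$
is a nonnegative combination of these normals.

Subtract a growing multiple of this vector until the levels of $A$ and $B$ meet, or one of them reaches the next level within its own child. If $A$ reaches the next level of $M_1$, put the string of that level in front of the string of $A$. If $B$ reaches the next level of $M_2$, put the string of that level behind the string of $B$. Then repeat the step.

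Once begun, this process ends with the concatenation of the strings of $A$ and $B$. Every earlier $A$ is a suffix of the final $A$, and every earlier $B$ is a prefix of the final $B$. So all sets $C_j\cup C_{j+1}$ that were used are intervals of the final string. Strings are never split, and the invariant is preserved.

At the root, let $L$ list the strings by decreasing level. Then $c^E$ is a multiple of $\chi_E$ plus a nonnegative combination of characteristic vectors of prefixes of $L$. □

**Theorem 14.** *Let $P$ be series–parallel and $g$ supermodular and weakly compatible. Then $B(P,g)$ is the solution set of* (2) *and* (12).

**Proof.** The system is valid by Lemma 12. Given $c$, take $L$ from Proposition 13. All constraints occurring in the representation of $c$ are tight at $x^g(L)$. So $x^g(L)$ minimizes $c$ over the system. □

**Theorem 15.** *Let $P$ be series–parallel and $g$ strictly supermodular. Suppose that $B(P,g)$ is described by* (2) *and at most one inequality $x(B)-\lambda x(A)\ge\mu$, with $\lambda>0$, for each elementary pair $(A,B)$. Then $g$ is weakly compatible.*

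**Proof.** For any elementary pair, every point $(\alpha(I),\beta(I))$ is attained as $(x(A),x(B))$ by some linear extension. So by Lemma 12, the inequality of a pair can be tight at $x^g(L)$ only if the pair forms an interval of $L$.

Fix an elementary pair $(A,B)$ and put $C=A\cup B$. If only one ideal is admissible for $C$, there is nothing to prove. Otherwise every admissible ideal occurs in a couple $I,I+d$ of admissible ideals, with $d\in\operatorname{Inc}(C)$. Put $W=C+d$. Let $\Lambda$ be the set of linear extensions with prefixes $I$ and $I\cup W$ in which $d$ is the first or the last element of $W$. Let $\bar x$ be the average of $x^g(L)$ over $\Lambda$.

It suffices to show that the system has an inequality for $(A,B)$ that is tight at $\bar x$, since then $\beta-\lambda\alpha=\mu$ at both $I$ and $I+d$. Suppose it has none. We claim that every constraint tight at $\bar x$ has constant coefficients on $W$.

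A tight ideal is a prefix of every $L\in\Lambda$. If it meets $W$, it contains $d$ and hence all of $W$. For a tight pair $(A',B')$, the set $S=A'\cup B'$ is an interval of every $L\in\Lambda$. If $S$ meets both $W$ and its complement, then in the same way it contains $W$. Being disconnected, $W$ then lies in $A'$ or in $B'$.

It remains to exclude $S\subseteq W$. In that case $S\subseteq C$, because $S$ is connected. If $S\subseteq A$, then $A$ is series-prime, series–parallel and not a singleton, hence disconnected. A component of $A$ avoiding $S$ can then be placed between $A'$ and $B'$, a contradiction. Likewise $S\not\subseteq B$. Since $A'$ and $B'$ are series-prime, it follows that $A'\subseteq A$ and $B'\subseteq B$. Now $A'$ is a suffix of every linear extension of the series-prime set $A$, so $A'=A$. Similarly $B'=B$, contrary to our assumption. This proves the claim.

Choose $a\in A$ and $b\in B$. For small $\varepsilon>0$, the point $x=\bar x+\varepsilon(\chi_a-\chi_b)$ satisfies the system. It lies in the face of $B(P,g)$ spanned by the linear extensions with prefixes $I$ and $I\cup W$. For these, the ideal of Lemma 12 is $I$ or $I+d$.

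By strict supermodularity, $\alpha$ and $\beta$ both increase from $I$ to $I+d$. So there are $\lambda'>0$ and $\mu'$ with $\beta-\lambda'\alpha=\mu'$ at both ideals. The inequality $x(B)-\lambda'x(A)\ge\mu'$ is valid on the face and tight at $\bar x$. But $x$ violates it, a contradiction. □

## 6. Optimization

By Theorem 7(b), for compatible supermodular $g$, minimizing $cx$ over $B(P,g)$ reduces to the one-machine problem with processing times $w_e$, weights $c_ew_e$ and precedence order $P$. The weights can be made nonnegative by adding a multiple of $\chi_E$ to $c$. Thus every exact scheduling algorithm, for any class of posets, also optimizes over these base polytopes. In particular, Sidney's decomposition [1], which [6] extends to compatible supermodular functions on series–parallel posets, applies to them on all posets.

**Theorem 16.** (i) *Let $P$ be given as the intersection of two linear orders, and let $c$ and $w$ be rational. In polynomial time one can find a linear extension that minimizes $cx^g(L)$ simultaneously for all compatible supermodular $g$.*

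(ii) *Let $P$ be series–parallel and $g$ supermodular and weakly compatible. Then $cx$ can be minimized over $B(P,g)$ with $O(n^2)$ evaluations of $g$ and polynomially many arithmetic operations.*

**Proof.** (i) As in [8,9], compute a consistent tournament $T$ minimizing $c\pi(T)$, as an optimal vertex of the integral polytope (11). Every linear extension has $c\pi(L)\ge c\pi(T)$, and the outcomes of the procedure of Lemma 4 have average value $c\pi(T)$. So any choice of pivots gives a minimizer of $c\pi$, and Theorem 7(b) applies.

(ii) Run the construction of Proposition 13. Every subtraction is followed by a concatenation, so there are fewer than $n$ subtractions, and each needs fewer than $n$ slopes. To find a slope, evaluate $\alpha$ and $\beta$ at the smallest and the largest admissible ideal. If the two values of $\alpha$ differ, the slope is the difference quotient. Otherwise $\alpha$ is constant by supermodularity, hence so is $\beta$, and we may take slope $1$. □

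## 7. Remarks and open questions

Theorem 7 has a geometric reading. The base polytopes of compatible supermodular functions are exactly the *deformations* of $\Pi(P)$, that is, the polytopes whose normal fan is refined by that of $\Pi(P)$. One direction is (b). For the other, let $Q$ be a deformation and put $g(I)=\min\{x(I):x\in Q\}$. The vertex of $Q$ corresponding to $\pi(L)$ attains this minimum for all prefixes of $L$, so it equals $x^g(L)$. Hence $Q=B(P,g)$ and (b) holds. For an antichain, this is the familiar correspondence between supermodular functions and generalized permutahedra (cf. [16]).

An explicit list of inequalities for all posets should not be expected. Optimization over $\Pi(P)$ is NP-hard already for $w=\mathbf 1$ [2]. By Karp and Papadimitriou [17], a complete system of polynomial-size inequalities recognizable in NP would therefore imply NP = coNP.

Weak compatibility is a proper relaxation. For $\gamma\ne0$, the function $g(I)=\exp(\gamma w(I))-1$, which models discounted completion costs, is strictly supermodular. It is weakly compatible, with
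$$\lambda_{A,B}=\exp(\gamma w(A))\,\frac{\exp(\gamma w(B))-1}{\exp(\gamma w(A))-1},\qquad\mu_{A,B}=0.$$
On the poset $((a\|b)\oplus z)\|d$, the triple $\{a,b,d\}$ is active although $a$ and $b$ lie in one component of $\operatorname{Inc}(d)$. By (5), $g$ is not compatible for any choice of weights. Series–parallel sequencing with such costs is classical [18], and Theorem 14 supplies its polytope.

Two questions remain. What are the facets of $\Pi(P)$ for two-dimensional $P$? By Theorem 7, an answer would remove the auxiliary variables from Theorem 11. And can one optimize in polynomial time for weakly compatible supermodular functions on two-dimensional posets? We do not know this even for the exponential function above.
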